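\documentclass[10pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\title{Stability of Multidimensional Linear Discrete Systems with Summable Boundary Data and the Equality of Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Fornasini--Marchesini recurrence
\[
x_\alpha=\sum_{k=1}^m A_kx_{\alpha-e_k},\qquad \alpha\in\N^m,
\]
with boundary data in $\ell^p$, $1\le p<2$, and solutions measured in the supremum norm. We show that its stability has no algebraic characterization. For $p=1$ and every $m\ge4$, we construct a polynomial family of systems that is stable exactly on the graph of a quotient of elliptic integrals. When the dimension and the matrix size may vary, every equality between Kontsevich--Zagier periods can be effectively rewritten as the stability of a system with rational matrices. We also prove a converse for $p=1$. Asymptotic stability forces polynomial decay of the impulse response, with an exponent depending only on the dimension and the matrix size. It follows that the asymptotically stable rational systems can be enumerated by an algorithm if and only if equality of periods is decidable. Finally, for every even $s\ge4$, deciding whether the impulse response lies in $\ell^s$ is Turing equivalent to deciding equality of periods.
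\end{abstract}

\medskip
\noindent\textbf{Keywords:} Multidimensional discrete systems; Fornasini--Marchesini models; Lyapunov stability; Periods; Algebraic unsolvability.

\section{Introduction}

The classical stability tests for linear systems with constant coefficients are algebraic: they consist of finitely many polynomial equations and inequalities in the coefficients. Much of the stability theory of multidimensional systems is a search for tests of this kind. A basic model, going back to Fornasini and Marchesini \cite{FM}, is
\begin{equation}\label{rec}
x_\alpha=\sum_{k=1}^m A_kx_{\alpha-e_k},\qquad \alpha\in\N^m,
\end{equation}
where $A_1,\ldots,A_m\in\mathcal M_n(\C)$ and boundary data are given on the coordinate faces. Put
\[
P(z)=\sum_{k=1}^m z_kA_k,\qquad \rho_\T=\max_{z\in\T^m}\rho(P(z)),
\]
where $\rho$ is the spectral radius. For bounded boundary data and Pringsheim convergence, Bourget and McMillen \cite{BM} proved that asymptotic stability is equivalent to $\rho_\T<1$. By the Tarski--Seidenberg theorem, this is an algebraic test. They identified the critical case $\rho_\T=1$ as the main open problem, and later settled it for commuting matrices \cite{BMcomm} and for $m=n=2$ \cite{BMWiener}.

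In the critical case the answer depends on the class of boundary data \cite{Ba,Bdry}, and \cite{BMcomm} asks how the classification changes with this class. We consider data in $\ell^p$ with $1\le p<2$. The case $p=1$ is the most elementary one. There, asymptotic stability means that every solution with finitely supported boundary data tends to zero, or equivalently that the impulse response tends to zero. For two-dimensional filters, the study of this property in the critical case goes back to Goodman \cite{Go}. We show that the critical problem for these boundary classes is a transcendental one.

\medskip
\noindent\textbf{No algebraic test exists.}
For every $m\ge4$, Theorem~\ref{elliptic} gives matrices depending polynomially on $a\in(0,1)$ and $b\in\R$ with the following property. For $\ell^1$ boundary data, the system is asymptotically stable if
\[
b=\mathbf E(a)/\mathbf K(a),
\]
and unstable otherwise. Here $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals. Hence, for large $n$, neither the stable nor the asymptotically stable tuples form a semialgebraic set. Example~\ref{logex} gives the same conclusion for each $1\le p<2$, in a dimension depending on $p$.

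\medskip
\noindent\textbf{Every identity between periods is a stability problem.}
A real \emph{period} is the value of an absolutely convergent integral of a rational function over a semialgebraic set, both defined over $\Q$. Examples are $\pi$, $\log 2$ and $\zeta(3)$. Kontsevich and Zagier \cite{KZ} asked for an algorithm that decides whether two periods are equal. To our knowledge, none is known. For each rational $p\in[1,2)$, Theorem~\ref{hard} converts any instance of their problem into a system with rational matrices. The system is asymptotically stable if the periods agree and unstable if they do not.

In our systems the critical frequencies lie on a curved submanifold of the torus, and the solution concentrates near it with a fixed transversal profile. Curvature suppresses all Fourier modes of this profile except its total integral. That single number therefore controls the size of the solution in all lattice directions at once.

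\medskip
\noindent\textbf{Polynomial decay and a converse.}
Theorem~\ref{gap} shows that an impulse response that tends to zero is $O(|\alpha|^{-\eta})$, where $\eta>0$ depends only on $m$ and $n$. Using this, we prove in Theorem~\ref{equiv} that the rational systems that are asymptotically stable for $\ell^1$ data can be enumerated by an algorithm if and only if equality of periods is decidable. In other words, this form of stability admits a complete hierarchy of checkable sufficient conditions exactly when the Kontsevich--Zagier problem has a positive solution. For $\ell^s$ summability of the impulse response, with $s\ge4$ even, the two decision problems are Turing equivalent.

\medskip
\noindent\textbf{Related work.}
Algebraic unsolvability of stability was discovered by Arnold \cite{Ar} for nonlinear differential equations and by Kozyakin \cite{Ko} for switched systems. The recurrence \eqref{rec} has neither nonlinearity nor switching. Transcendental constants are familiar in the asymptotics of the coefficients of a rational function along a fixed direction \cite{FR,PWM}; the point here is that they also govern a property involving all directions. Our rescaling of powers of a symbol is of the kind used for convolution powers in \cite{RS}. The proof of Theorem~\ref{gap} borrows from Basu, Guo, Zhang and Zorin-Kranich \cite{BGZZ} the idea of bounding an oscillatory integral through the o-minimal monotonicity theorem. Related decay estimates for integrable amplitudes are due to Cluckers and Miller \cite{CMdecay}. The Mellin transform argument in Section~7 follows Belkale and Brosnan \cite{BB}.

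\medskip
\noindent\textbf{Organization.}
Section~2 fixes the stability notions and states the period problem. Section~3 contains a realization result and two analytic estimates. Section~4 constructs the family in dimension four, and Section~5 encodes arbitrary periods. Section~6 proves polynomial decay, and Section~7 proves the equivalences. Section~8 lists what remains open.

\section{Definitions and notation}

We use the multi-index notation of \cite{BM}. Thus $|\alpha|=\alpha_1+\cdots+\alpha_m$, $\mathbf 1=(1,\ldots,1)$, and $\mathcal H$ is the set of $\beta\in\N_0^m$ with exactly one zero component. The open unit disk is $\mathbb D$ and the unit circle is $\T$. The norm of a vector or matrix is the largest modulus of its entries. For points of Euclidean space and for Fourier frequencies, $|\cdot|$ is the Euclidean length. A system is \emph{rational} if its matrices have entries in $\Q$.

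\begin{defn}
Let $1\le p<\infty$. The system \eqref{rec} is:
\begin{enumerate}
\item[(a)] \emph{$p$-stable} if there is $C$ such that $\sup_\alpha\|x_\alpha\|\le C\|x\|_{\ell^p(\mathcal H)}$ for all boundary data in $\ell^p(\mathcal H;\C^n)$;
\item[(b)] \emph{asymptotically $p$-stable} if, in addition, each such solution tends to zero as $|\alpha|\to\infty$.
\end{enumerate}
\end{defn}

By linearity, (a) is Lyapunov stability with respect to the $\ell^p$ norm of the data. The impulse response consists of the \emph{word sums} $W_\beta$, defined by
\[
(I-P(z))^{-1}=\sum_{\beta\in\N_0^m}W_\beta z^\beta .
\]
We put $W_\beta=0$ if $\beta$ has a negative component. Then
\begin{equation}\label{words}
W_\beta=\sum_{k=1}^m W_{\beta-e_k}A_k\qquad(\beta\ne0).
\end{equation}
By \cite[Proposition 3.1]{BM}, the solution of \eqref{rec} is
\begin{equation}\label{rep}
x_\alpha=\sum_{i=1}^m\sum_{\beta\in\mathcal R_i(\alpha)}W_\beta A_i\,x_{\alpha-\beta-e_i},
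\end{equation}
where $\mathcal R_i(\alpha)=\{\beta:0\le\beta\le\alpha-\mathbf 1,\ \beta_i=\alpha_i-1\}$.

\begin{lem}\label{crit}
Let $1/p+1/s=1$. The system is $p$-stable if and only if
\[
\sup_{i,j}\big\|(W_\beta A_i)_{\beta_i=j}\big\|_{\ell^s}<\infty .
\]
It is asymptotically $p$-stable if and only if, in addition, $W_\beta\to0$ as $|\beta|\to\infty$. In particular, it is $1$-stable exactly when the $W_\beta$ are bounded, and asymptotically $1$-stable exactly when $W_\beta\to0$.
\end{lem}

\begin{proof}
The boundary points in \eqref{rep} are distinct. By duality, the norm of the map from the data to $x_\alpha$ is comparable to the $\ell^s$ norm of the coefficients in \eqref{rep}. Letting $\alpha_k\to\infty$ for $k\ne i$ gives the first assertion.

The datum equal to $u$ at $\mathbf 1-e_i$ and zero elsewhere produces
\begin{equation}\label{impulse}
x_{\beta+\mathbf 1}=W_\beta A_iu .
\end{equation}
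Hence, by \eqref{words}, asymptotic stability implies $W_\beta\to0$. Conversely, if $W_\beta\to0$, then \eqref{rep} shows that solutions with finitely supported data tend to zero. These data are dense in $\ell^p$, so $p$-stability extends the conclusion to all data. The last assertion follows from \eqref{words}.
\end{proof}

\begin{defn}
The \emph{period problem} is the following. Given finitely many absolutely convergent integrals of rational functions over semialgebraic sets, all defined over $\Q$, decide whether their sum is zero.
\end{defn}

Viu-Sos \cite{VS} gave an algorithm that writes any such nonzero integral, up to sign, as the volume of a compact semialgebraic set defined over the real algebraic numbers. By quantifier elimination, this set can be described over $\Q$. Split each domain according to the sign of its integrand, discard pieces with empty interior, and take disjoint unions. The period problem then becomes the question whether
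\begin{equation}\label{volumes}
\vol S_1=\vol S_2
\end{equation}
for two bounded semialgebraic sets defined over $\Q$. After taking products with unit cubes, translating and rescaling, we may assume that $S_1,S_2\subset[0,1]^k$.

\section{Preliminary results}

A \emph{symbol} is a square matrix $G(\theta)$ of trigonometric polynomials in $\nu$ variables. We write
\[
G(\theta)^t=\sum_{y\in\Z^\nu}G_t(y)e^{iy\cdot\theta},\qquad
G_T^*(y)=\max_{T\le t\le2T}\|G_t(y)\|.
\]
Our first result turns a symbol into a system of the form \eqref{rec}.

\begin{Prop}\label{real}
From a symbol $G$ in $\nu$ variables one can construct a system \eqref{rec} with $m=\nu+1$ and the following properties. Each matrix entry is $0$, $1$, or an entry of a Fourier coefficient of $G$, in a pattern depending only on $\nu$, the size of $G$ and a bound for its degree. Moreover, for $1\le p<\infty$ and $1/p+1/s=1$:
\begin{enumerate}
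\item[(a)] if $\|G_T^*\|_{\ell^s}\to0$, the system is asymptotically $p$-stable;
\item[(b)] if $\|G_t\|_{\ell^s}\to\infty$, the system is not $p$-stable;
\item[(c)] if $s<\infty$, then $(W_\beta)\in\ell^s$ if and only if $\sum_t\|G_t\|_{\ell^s}^s<\infty$.
\end{enumerate}
\end{Prop}

\begin{proof}
Choose $L\in\N$ such that $\sum_l|y_l|\le L/2$ on the support of $G_1$. Put
\[
\beta(t,y)=Lt\mathbf 1+\Big(y_1,\ldots,y_\nu,-\sum_l y_l\Big),\qquad
\Gamma(z)=\sum_yG_1(y)z^{\beta(1,y)}.
\]
Then $\Gamma$ is a homogeneous matrix polynomial of degree $h=mL$, and
\begin{equation}\label{Gamma}
(I-\Gamma(z))^{-1}=\sum_{t,y}G_t(y)z^{\beta(t,y)}.
\end{equation}
The map $(t,y)\mapsto\beta(t,y)$ is injective. If $G_t(y)\ne0$, every component of $\beta(t,y)$ lies in $[Lt/2,3Lt/2]$.

A homogeneous matrix polynomial of positive degree is the product of the block row $(z_1I,\ldots,z_mI)$ and a homogeneous matrix polynomial of one lower degree. Iterating, we write $\Gamma=B_1\cdots B_h$, where the $B_j$ are rectangular matrices of linear forms. Let $P(z)$ be the block matrix with $B_j$ in position $(j,j+1)$, indices taken modulo $h$, and zeros elsewhere. This defines $A_1,\ldots,A_m$.

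By the Neumann series, the $(1,1)$ block of $(I-P)^{-1}$ is $(I-\Gamma)^{-1}$. Its $(j,j')$ block differs by a polynomial from
\begin{equation}\label{blocks}
B_j\cdots B_h\,(I-\Gamma)^{-1}B_1\cdots B_{j'-1}.
\end{equation}
This proves (c).

For (a), consider the nonzero coefficients of \eqref{Gamma} on a slice $\beta_i=j$. There $y$ determines $t$, and $2j/(3L)\le t\le2j/L$. For large $j$, the $\ell^s$ norm of the slice is therefore at most $\|G_T^*\|_{\ell^s}+\|G_{2T}^*\|_{\ell^s}$ with $T=2j/(3L)$. So the slices are bounded in $\ell^s$, and the coefficients tend to zero. By \eqref{blocks} the same holds for the $W_\beta$, and Lemma~\ref{crit} applies.

For (b), suppose that the system is $p$-stable. If $s=\infty$, the $W_\beta$ are bounded, and hence so are the $G_t(y)$. If $s<\infty$, Lemma~\ref{crit} and \eqref{words} give $\sum_{|\beta|\le N}\|W_\beta\|^s=O(N)$. Hence $\sum_{t\le T}\|G_t\|_{\ell^s}^s=O(T)$. In neither case can $\|G_t\|_{\ell^s}$ tend to infinity.
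\end{proof}

We next describe the transversal profile. Let $0<\delta\le1$. A pair $(Q,\Psi)$ of real homogeneous polynomials on $\R^d$ is \emph{$\delta$-admissible} if $\Psi\ge0$, $D:=\deg\Psi\ge2$, and
\[
\int_{\R^d}|Q(Y)|\,e^{-\Psi(Y)}(1+|Y|^\delta)\,dY<\infty .
\]
This property persists when $\delta$ is decreased. We put
\begin{equation}\label{data}
\Pi=\int_{\R^d}Qe^{-\Psi}\,dY,\qquad \gamma=\frac{\deg Q+d}{D},\qquad \eta=\frac{\delta}{2D},
\end{equation}
and, for a constant $c>0$,
\begin{equation}\label{phi}
\phi(\xi)=1-c\big(\Psi(\xi)+|\xi|^{2D}\big).
\end{equation}
Below, $\|\cdot\|_{C^\delta}$ is the sum of the supremum norm and the H\"older seminorm of order $\delta$.

\begin{lem}\label{laplace}
Let $(Q,\Psi)$ be $\delta$-admissible, and let $B$ be a closed ball about $0$ on which $\phi\ge1/2$. There is $C$ such that, for all $\omega\in C^\delta(B)$ and $t\ge1$,
\[
\Big|(ct)^\gamma\int_BQ\,\phi^t\,\omega\,d\xi-\Pi\,\omega(0)\Big|\le C\,t^{-\eta}\|\omega\|_{C^\delta(B)}.
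\]
\end{lem}

\begin{proof}
Substitute $\xi=(ct)^{-1/D}Y$. The first term becomes
\[
\int Q(Y)\phi(\xi)^t1_B(\xi)\omega(\xi)\,dY .
\]
For $0\le u\le1/2$ we have $-u-u^2\le\log(1-u)\le-u$. Hence, on $B$,
\[
-\Psi(Y)-C|Y|^{2D}/t\le t\log\phi(\xi)\le-\Psi(Y).
\]
It follows that
\[
0\le e^{-\Psi(Y)}-\phi(\xi)^t\le e^{-\Psi(Y)}\min\{1,C|Y|^{2D}/t\}\le Ce^{-\Psi(Y)}|Y|^\delta t^{-\eta}.
\]
Also, for all $\xi\in\R^d$,
\[
|1_B(\xi)\omega(\xi)-\omega(0)|\le C\|\omega\|_{C^\delta}|\xi|^\delta\le C\|\omega\|_{C^\delta}|Y|^\delta t^{-\eta}.
\]
The result follows from these two bounds and admissibility.
\end{proof}

Finally we use curvature. Let $X:\R^\nu/2\pi\Z^\nu\to\R^d$ be a smooth map that attains $0$ as a regular value. Over a small closed ball $B$ about $0$, it is a trivial fibration with compact fibers. For smooth $g$ and continuous $f$, the coarea formula gives
\begin{equation}\label{coarea}
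\frac1{(2\pi)^\nu}\int_{X(\theta)\in B}f(X(\theta))\,g(\theta)e^{-iy\cdot\theta}\,d\theta=\int_Bf(\xi)\,\omega_g(\xi;y)\,d\xi .
\end{equation}
Here $\omega_g(\xi;y)$ is the integral of $g(\theta)e^{-iy\cdot\theta}$ against a smooth positive measure on the fiber $X=\xi$. We write $\omega_1$ when $g\equiv1$.

\begin{lem}\label{curved}
In each of the following cases $0$ is an attained regular value of $X$, and the stated estimate holds if $B$ is small enough.
\begin{enumerate}
\item[(a)] Let $\nu=3$, $d=2$, and
\[
X(\theta)=\big(\cos\theta_1+\cos\theta_2-\tfrac32,\ \cos\theta_2+\cos\theta_3-1\big).
\]
There are $\delta\in(0,1)$ and $C$ such that $\|\omega_g(\cdot\,;y)\|_{C^\delta(B)}\le C\|g\|_{C^1}$ for all $g$ and $y$.
\item[(b)] Let $2<s\le\infty$. Choose an integer $N\ge2$ and $\delta\in(0,1)$ with
\begin{equation}\label{Ndelta}
\frac{N-1}2-\delta\,\frac{N+1}2>\frac Ns .
\end{equation}
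Let $\nu=dN$ and $X_i(\theta)=\sum_{l=1}^N\cos\theta_{il}-N+\frac12$ for $1\le i\le d$. Then the sequence $y\mapsto\|\omega_1(\cdot\,;y)\|_{C^\delta(B)}$ belongs to $\ell^s(\Z^\nu)$.
\end{enumerate}
\end{lem}

\begin{proof}
Differentiation in a trivialization of the fibration gives $|\nabla_\xi\omega_g|\le C\|g\|_{C^1}(1+|y|)$. By interpolation, a bound $|\omega_g|\le C\|g\|_{C^1}(1+|y|)^{-\kappa}$ on $B$ therefore implies
\begin{equation}\label{interp}
\|\omega_g(\cdot\,;y)\|_{C^\delta(B)}\le C\|g\|_{C^1}(1+|y|)^{-\kappa+\delta(\kappa+1)}.
\end{equation}

(a) The equation $X_1=0$ defines a smooth oval in the $(\theta_1,\theta_2)$-plane, on which $\cos\theta_2\in[\frac12,1]$. The zero fiber consists of the two graphs
\[
\theta_3=\pm\arccos(1-\cos\theta_2)
\]
over this oval. On them $\sin\theta_3\ne0$, so $0$ is a regular value. Each graph is a connected closed analytic curve in $(-\pi,\pi)^3$. It is invariant under $\theta_1\mapsto-\theta_1$ and under $\theta_2\mapsto-\theta_2$, and $\theta_3$ is not constant on it. Hence it lies in no affine plane.

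By analyticity and compactness there is $k_0$ with the following property. For every unit vector $v$ and every point of the curve, some derivative of $v\cdot\theta$ along the curve, of order between $1$ and $k_0$, is bounded away from zero. This remains true on nearby fibers. A partition of unity and van der Corput's lemma \cite[Chapter VIII, \S1]{St} give the required decay with $\kappa=1/k_0$. Take $\delta=\kappa/(\kappa+1)$ in \eqref{interp}.

(b) The function $\omega_1$ is a product of $d$ functions of separate variables, so it suffices to treat $d=1$. Where $|X|\le\frac14$, every $\cos\theta_l$ is at least $\frac14$. There the gradient of $X$ is nonzero and its Hessian is negative definite. The fibers thus form a compact family of closed hypersurfaces with nonvanishing Gaussian curvature. Stationary phase \cite[Chapter VIII, \S3]{St} gives $\kappa=(N-1)/2$, uniformly in $\xi$. Now use \eqref{interp} and \eqref{Ndelta}.
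\end{proof}

Note that \eqref{Ndelta} can be satisfied precisely because $s>2$.

\section{A transcendental stability condition}

For $0<a<1$, let
\[
\mathbf K(a)=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1-a\sin^2\vartheta}},\qquad
\mathbf E(a)=\int_0^{\pi/2}\sqrt{1-a\sin^2\vartheta}\,d\vartheta .
\]

\begin{theo}\label{elliptic}
Let $m\ge4$. There are $n$ and matrices $A_1,\ldots,A_m\in\mathcal M_n(\Q[a,b])$ such that, for $0<a<1$ and $b\in\R$:
\begin{enumerate}
\item[(a)] if $b=\mathbf E(a)/\mathbf K(a)$, the system is asymptotically $1$-stable;
\item[(b)] otherwise, some solution with boundary data supported at one point is unbounded along a sequence of indices all of whose components tend to infinity.
\end{enumerate}
Consequently, for this and every larger $n$, neither the $1$-stable nor the asymptotically $1$-stable tuples form a semialgebraic set.
\end{theo}

\begin{proof}
It suffices to treat $m=4$, since a symbol may be regarded as a function of additional variables. Take $X$, $B$ and $\delta$ from Lemma~\ref{curved}(a). On $\R^2$ put
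\[
U=\xi_1^2+\xi_2^2,\qquad V=U-a\xi_2^2,\qquad \Psi=U^3V,\qquad Q=V-bU .
\]
Since $\Psi$ is positive definite, the pair is $\delta$-admissible, with $D=8$, $\gamma=1/2$ and $\eta=\delta/16$. In polar coordinates, with $v=1-a\sin^2\vartheta$,
\[
\Pi=\int_0^{2\pi}\!\!\int_0^\infty r^3(v-b)e^{-r^8v}\,dr\,d\vartheta
=\frac{\sqrt\pi}{2}\big(\mathbf E(a)-b\,\mathbf K(a)\big).
\]
Choose a rational $c>0$, independent of $a$, such that $\phi\ge1/2$ on the range of $X$. Fix an odd integer $J>2/\eta$ and define
\[
G(\theta)=\phi(X(\theta))\Big(1-\tfrac12\sin^{2J}\theta_1\Big)
\begin{bmatrix}1&Q(X(\theta))\sin^{J-3}\theta_1\\0&1\end{bmatrix}.
\]
Its Fourier coefficients have entries in $\Q[a,b]$. Let $A_1,\ldots,A_4$ be given by Proposition~\ref{real}.

The diagonal entries of $G^t$ tend to zero in $L^1$, so their Fourier coefficients tend to zero uniformly. The upper right entry is $t\,Q(X)\phi(X)^tg_t$, where
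\[
g_t=\sin^{J-3}\theta_1\,\Big(1-\tfrac12\sin^{2J}\theta_1\Big)^t\ge0 .
\]
This function is concentrated where $|\sin\theta_1|$ is of order $t^{-1/(2J)}$. On the fiber $X=0$, the function $\sin\theta_1$ has zeros, and they are simple: at each of them $\cos\theta_2=\frac12$, so $\theta_1$ is a local parameter. Therefore
\[
\|g_t\|_{C^1}\le Ct^{-(J-4)/(2J)},\qquad \omega_{g_t}(0;0)\asymp t^{-(J-2)/(2J)}.
\]
The region $X\notin B$ contributes an exponentially small amount to each Fourier coefficient. By \eqref{coarea} and Lemmas~\ref{laplace} and~\ref{curved}(a), the upper right entry of $G_t(y)$ equals
\[
c^{-1/2}\,t^{1/2}\,\Pi\,\omega_{g_t}(0;y)+O\big(t^{2/J-\eta}\big),
\]
uniformly in $y$. The error tends to zero by the choice of $J$.

If $\Pi=0$, then $\|G_t\|_{\ell^\infty}\to0$, and (a) follows from Proposition~\ref{real}(a). If $\Pi\ne0$, then $\|G_t(0)\|\asymp t^{1/J}$. By \eqref{Gamma}, the matrices $W_{Lt\mathbf 1}$ are unbounded, and (b) follows from \eqref{words} and \eqref{impulse}.

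If either set of tuples were semialgebraic, so would be the graph of $\mathbf E/\mathbf K$. But
\[
\frac{\mathbf E(a)}{\mathbf K(a)}\sim\frac{2}{\log\frac1{1-a}}\qquad(a\to1),
\]
whereas a semialgebraic function that tends to zero as $a\to1$ is bounded by a constant times a positive power of $1-a$. For larger $n$, add zero rows and columns.
\end{proof}

By part (b), the theorem is unchanged if convergence is understood in the sense of Pringsheim, as in \cite{BM}. Every member of the family is critical: in the notation of Proposition~\ref{real} we have $\rho(P(z))^h=\rho(\Gamma(z))$, and the maximum of $\rho(G)$ is one.

\section{Encoding periods}

We now allow arbitrary admissible pairs and every $p<2$.

\begin{Prop}\label{encode}
Let $1\le p<2$ and $1/p+1/s=1$. Let $(Q,\Psi)$ be $\delta$-admissible with $\deg Q+d=D$.
\begin{enumerate}
\item[(a)] There is a system that is asymptotically $p$-stable if $\Pi=0$, and not $p$-stable if $\Pi\ne0$.
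\item[(b)] If $s<\infty$, there is a system for which $(W_\beta)\in\ell^s$ if and only if $\Pi=0$.
\end{enumerate}
If $p$, $\delta$ and the coefficients of $Q$ and $\Psi$ are rational, these systems are rational and can be computed from those data.
\end{Prop}

\begin{proof}
Choose $N$, and decrease $\delta$ if necessary, so that \eqref{Ndelta} holds. Take $X$ from Lemma~\ref{curved}(b), and a rational $c>0$ such that $\phi\ge1/2$ on the range of $X$. Put
\[
G=\phi(X)\begin{bmatrix}1&Q(X)\\0&1\end{bmatrix},\qquad\text{so that}\qquad
G^t=\phi(X)^t\begin{bmatrix}1&tQ(X)\\0&1\end{bmatrix}.
\]
Let $\Lambda(y)=\|\omega_1(\cdot\,;y)\|_{C^\delta(B)}$, which belongs to $\ell^s$. Let $E_t(y)$ be the contribution of the region $X\notin B$ to $G_t(y)$. By Parseval's identity, $E_t$ is exponentially small in $\ell^2$, and hence in $\ell^s$.

On the region $X\in B$, we apply Lemma~\ref{laplace} with $\gamma=1$ to the upper right entry. For the diagonal entries we use $\int_B\phi^t\,d\xi\le Ct^{-d/(2D)}\le Ct^{-\eta}$. We obtain
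\[
\Big\|G_t(y)-\frac{\Pi\,\omega_1(0;y)}{c}\begin{bmatrix}0&1\\0&0\end{bmatrix}\Big\|\le Ct^{-\eta}\Lambda(y)+\|E_t(y)\|.
\]
Since $\omega_1(0;0)>0$, it follows that
\begin{equation}\label{dich}
\|G_T^*\|_{\ell^s}=O(T^{-\eta})\quad\text{if }\Pi=0,\qquad
\liminf_{t\to\infty}\|G_t\|_{\ell^s}>0\quad\text{if }\Pi\ne0 .
\end{equation}

It remains to move this gap to the stability threshold. For $J\in\N$ let $\psi(\theta)=1-\frac12\sin^{2J}(\theta/2)$, and let $\psi_t$ be the sequence of Fourier coefficients of $\psi^t$. With $\tau=t^{1/(2J)}$, we have $\|\psi^t\|_{L^1}\le C/\tau$ and $\|(\psi^t)''\|_{L^1}\le C\tau$. Hence
\[
|\psi_t(y)|\le C\tau^{-1}(1+|y|/\tau)^{-2}.
\]
Also $\sum_y\psi_t(y)=1$. So, for a large constant $C_1$, the terms with $|y|\le C_1\tau$ have absolute sum at least $\frac12$. H\"older's inequality and the pointwise bound now give
\[
\|\psi_t\|_{\ell^s}\asymp\|\psi_t^*\|_{\ell^s}\asymp t^{-1/(2Jp)} .
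\]
In $j$ new variables define
\[
F(\theta')=\psi(\theta'_1)\cdots\psi(\theta'_j)\begin{bmatrix}1&1\\0&1\end{bmatrix}.
\]
Then $\|F_t\|_{\ell^s}\asymp\|F_t^*\|_{\ell^s}\asymp t^\mu$, where $\mu=1-j/(2Jp)$. These values of $\mu$ are dense in $(-\infty,1)$.

The symbol $\widetilde G=G\otimes F$ satisfies $\widetilde G_t(y,y')=G_t(y)\otimes F_t(y')$. By \eqref{dich}, if $\Pi=0$ then $\|\widetilde G_T^*\|_{\ell^s}=O(T^{\mu-\eta})$. If $\Pi\ne0$, then $\|\widetilde G_t\|_{\ell^s}$ is at least a positive multiple of $t^\mu$ for large $t$. Apply Proposition~\ref{real} to $\widetilde G$, choosing
\[
0<\mu<\eta\quad\text{for (a)},\qquad -\frac1s<\mu<\eta-\frac1s\quad\text{for (b)}.
\]
When the data are rational, every choice above is effective.
\end{proof}

\begin{ex}\label{logex}
On $\R^4$ put $U=\xi_1^2+\xi_2^2$ and $V=\xi_3^2+\xi_4^2$. For $1\le a\le2$ and $b\in\R$, let
\[
\Psi=(U+V)^2(U+aV),\qquad Q=(a-1)(U+V)-b(U+aV).
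\]
On the unit sphere, $U+V=1$ and $V$ is uniformly distributed on $[0,1]$. Hence
\[
\Pi=\frac{\pi^2}3\int_0^1\Big(\frac{a-1}{1+(a-1)v}-b\Big)dv=\frac{\pi^2}3(\log a-b).
\]
The choices in the preceding proof can be made independently of $a$ and $b$. Thus, for each $1\le p<2$, there is a polynomial family of systems that is $p$-stable exactly when $b=\log a$, and is then asymptotically $p$-stable. For each $2<s<\infty$, there is likewise a polynomial family for which $(W_\beta)\in\ell^s$ exactly when $b=\log a$.
\end{ex}

The next lemma shows that the integrals $\Pi$ capture all equalities of volumes.

\begin{lem}\label{forms}
Given semialgebraic sets $S_1,S_2\subset[0,1]^k$ defined over $\Q$, one can compute a rational $\delta$ and a $\delta$-admissible pair $(Q,\Psi)$ over $\Q$, with $\deg Q+d=D$, such that $\Pi$ is a positive multiple of $\vol S_1-\vol S_2$.
\end{lem}

\begin{proof}
Let $g_1,\ldots,g_l$ be the nonzero polynomials in the descriptions of $S_1$ and $S_2$. By adding the polynomial $1$ if necessary, we make $l$ odd. Outside a null set, $1_{S_1}-1_{S_2}$ is a known function of the signs of the $g_j$. So we can compute $c_I\in\Q$ with
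\[
1_{S_1}-1_{S_2}=\sum_{I\subset\{1,\ldots,l\}}c_I\prod_{j\in I}\sgn g_j\qquad\text{almost everywhere on }[0,1]^k.
\]
For $v_i\in\R^2$ put $u_i=(1+|v_i|^2)^{-1}$. This map sends the measure $u_i^2\,dv_i$ to $\pi$ times Lebesgue measure on $[0,1]$. Also, for real $g\ne0$,
\[
\int_\R\frac{g}{g^2+x^2}\,dx=\pi\sgn g .
\]
Define a rational function of $w=(v,x)\in\R^{2k+l}$ by
\[
R(w)=\prod_{i=1}^ku_i^2\ \sum_Ic_I\prod_{j\in I}\frac{g_j(u)}{g_j(u)^2+x_j^2}\prod_{j\notin I}\frac1{1+x_j^2}.
\]
It is absolutely integrable, and $\int R\,dw=\pi^{k+l}(\vol S_1-\vol S_2)$.

For a large integer $M$, both
\[
R_2=\prod_iu_i^{-M}\prod_j(1+x_j^2)(g_j(u)^2+x_j^2)
\]
and $R_1=RR_2$ are polynomials in $w$, and $R_2\ge\prod_jg_j(u)^2$. Put $d=2k+l+1$, which is even, and choose an even $D\ge\max\{\deg R_2,\deg R_1+d\}$. For $Y=(Y_0,Y')\in\R\times\R^{d-1}$ let
\[
\Psi(Y)=Y_0^DR_2(Y'/Y_0),\qquad Q(Y)=Y_0^{D-d}R_1(Y'/Y_0).
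\]
These are homogeneous polynomials, and $\Psi\ge0$. The substitution $Y'=Y_0w$ shows that the integral $\Pi$ converges absolutely and equals $\frac2D\int R\,dw$. The same substitution gives
\[
\int|Q|e^{-\Psi}|Y|^\delta\,dY=C\int|R|\,R_2^{-\delta/D}(1+|w|^2)^{\delta/2}\,dw .
\]
The $g_j$ are bounded on the cube, so $R_2^{-\delta/D}\le C\prod_j|g_j|^{-\delta}$. Moreover,
\[
1+|w|^2\le\prod_iu_i^{-1}\prod_j(1+x_j^2).
\]
For $\delta<1$, the integrals in the variables $x_j$ are then bounded uniformly in $u$. Hence the last integral is at most
\[
C\int_{[0,1]^k}|u_1\cdots u_k\,g_1(u)\cdots g_l(u)|^{-\delta}\,du .
\]
If $g$ is a nonzero polynomial of degree $e$, then $|g|^{-\delta}$ is locally integrable whenever $\delta e<1$. To see this, make $g$ a constant multiple of a monic polynomial in one variable by a linear change of coordinates, factor it, and use H\"older's inequality. We may therefore take $\delta=(1+k+\sum_j\deg g_j)^{-1}$.
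\end{proof}

\begin{theo}\label{hard}
Fix rational numbers $1\le p<2$ and $2<s<\infty$. There is an algorithm that converts an instance of the period problem into two rational systems, of dimension and size depending on the instance, such that:
\begin{enumerate}
\item[(a)] the first is asymptotically $p$-stable if the given sum of periods is zero, and is not $p$-stable otherwise;
\item[(b)] the word sums of the second belong to $\ell^s$ if and only if the given sum is zero.
\end{enumerate}
\end{theo}

\begin{proof}
Reduce the instance to the form \eqref{volumes} and apply Lemma~\ref{forms}. Then use Proposition~\ref{encode}(a) with the given $p$, and Proposition~\ref{encode}(b) with the given $s$.
\end{proof}

\section{Polynomial decay}

For the converse we must exclude arbitrarily slow convergence. We use three results from real geometry. A set in $\R^N$ is \emph{globally subanalytic} if it is subanalytic in the compactification $(\mathbb{RP}^1)^N$, and a function is globally subanalytic if its graph is. A function is \emph{constructible} if it is a finite sum of products of globally subanalytic functions and logarithms of positive such functions. For complex-valued functions, these terms refer to the real and imaginary parts.

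\begin{enumerate}
\item[(F1)] If $f(x,\theta)$ is constructible and is integrable in $\theta$ for every $x$, then $\int f(x,\theta)\,d\theta$ is constructible \cite{CLR,CM}.
\item[(F2)] Constructible functions are definable in the structure $\R_{\mathrm{an},\exp}$, which is o-minimal \cite{DM}. In particular, a countable definable subset of $\R$ is finite. Also, in a definable family of continuous real functions of one variable, the number of intervals of monotonicity is uniformly bounded.
\item[(F3)] Let finitely many real globally subanalytic functions be given on an open set $\Omega\subset\R^N$. There are finitely many maps into $\Omega$, each defined on a dense open subset of $(0,1)^N$, whose images together are dense in $\Omega$ and which have the following property. Under each map, each given function pulls back either to zero or to $u^e\,U(u)$, where $e\in\Z^N$ and $U$ is analytic and nonvanishing near $[0,1]^N$.
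\end{enumerate}
Statement (F3) is obtained by applying uniformization and local monomialization \cite[Theorems 0.1 and 4.4]{BiMi} to the closure of the joint graph, taken over a dense open subanalytic set on which the functions are analytic.

\begin{lem}\label{constr}
Let $H$ be a bounded, continuous, constructible function on an open set $\Omega\subset\R^N$. Let $\tau:\Omega\to(0,1)$ be continuous and globally subanalytic. If $H\to0$ uniformly as $\tau\to0$, then
\[
\sup\{\eta:\ \tau^{-\eta}H\text{ is bounded on }\Omega\}
\]
is a positive rational number or $+\infty$.
\end{lem}

\begin{proof}
Apply (F3) to $\tau$ and to the subanalytic functions from which $H$ is built. By density and continuity, it suffices to work in one of the resulting cubes. There
\[
\tau=u^eU(u),\qquad H=\sum_{\kappa}a_\kappa(u)(\log u_1)^{\kappa_1}\cdots(\log u_N)^{\kappa_N},
\]
where the sum is finite and each $a_\kappa$ is a function analytic near $[0,1]^N$ divided by a monomial. Since $\tau$ is bounded, all $e_j\ge0$. We may assume that some $a_\kappa$ is nonzero.

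Let $o_j$ be the least order of an $a_\kappa$ along $u_j=0$. Let $l_j$ be the largest $\kappa_j$ among the terms of that order. Monomials in the logarithms of the coordinates are linearly independent over the analytic germs at the origin. Hence, for generic fixed values of the other coordinates,
\begin{equation}\label{order}
|H|\asymp u_j^{o_j}|\log u_j|^{l_j}\qquad(u_j\to0).
\end{equation}
If $e_j>0$, the hypothesis of decay gives $o_j\ge1$. If $e_j=0$, boundedness gives $o_j\ge0$, with $l_j=0$ when $o_j=0$. For such $j$, every term containing $\log u_j$ is therefore divisible by $u_j$. Estimating term by term, we obtain
\[
|H|\le C\prod_{e_j>0}u_j^{o_j}(1+|\log u_j|)^C .
\]
Together with \eqref{order}, this shows that the supremum for this cube is $\min_{e_j>0}o_j/e_j$.
\end{proof}

\begin{theo}\label{gap}
For all $m$ and $n$ there is $\eta=\eta(m,n)>0$ such that every asymptotically $1$-stable system with $m$ matrices of size $n$ satisfies
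\[
\|W_\beta\|\le C(1+|\beta|)^{-\eta},
\]
where $C$ depends on the system. Moreover, the set of these systems is definable in $\R_{\mathrm{an},\exp}$.
\end{theo}

\begin{proof}
Let $\mathcal A$ be the semialgebraic set of tuples $A=(A_1,\ldots,A_m)$ for which $\det(I-P(z))\ne0$ on $\mathbb D^m$. It contains every tuple whose word sums are bounded. For $A\in\mathcal A$, fix an entry $F(z)=\sum_\beta w_\beta z^\beta$ of $(I-P(z))^{-1}$. It suffices to treat each entry separately.

For $0<r<1$ and $\theta\in\R^m$, put
\[
\chi(\theta)=\prod_{k=1}^m\Big(1-\frac{|\theta_k|}{2\pi}\Big)_+,\qquad
f_r(\theta)=\chi(\theta)F(re^{i\theta_1},\ldots,re^{i\theta_m}).
\]
With $\widehat f(y)=\int f(\theta)e^{-iy\cdot\theta}d\theta$, we have
\[
\widehat\chi(y)=(2\pi)^m\prod_k\Big(\frac{\sin\pi y_k}{\pi y_k}\Big)^2,\qquad
\widehat f_r(y)=\sum_\beta w_\beta r^{|\beta|}\widehat\chi(y-\beta).
\]
In particular, $\widehat f_r(\beta)=(2\pi)^mw_\beta r^{|\beta|}$. We replace this oscillatory integral by a nonoscillatory one:
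\begin{equation}\label{H}
H_A(r,y,\sigma)=\int_{\R^m}\frac{f_r(\theta)\,d\theta}{1+(y\cdot\theta-\sigma)^2}
=\frac12\int_\R e^{-|\lambda|}e^{i\lambda\sigma}\widehat f_r(\lambda y)\,d\lambda .
\end{equation}
Since $\chi$ has compact support, the first integrand is globally subanalytic in $(A,r,y,\sigma,\theta)$. By (F1), $H$ is constructible in $(A,r,y,\sigma)$.

As a function of $\sigma$, $H_A$ is smooth and $O(\sigma^{-2})$ at infinity, and
\[
\int_\R H_A(r,y,\sigma)e^{-i\sigma}\,d\sigma=\pi e^{-1}\widehat f_r(y).
\]
After integration by parts, the left side is bounded by the total variation of $H_A$ in $\sigma$. By (F2), this variation is at most a fixed multiple of $\sup_\sigma|H_A|$. Taking $y=\beta$ and letting $r\to1$, we obtain
\begin{equation}\label{wH}
|w_\beta|\le C\sup_{r,\sigma}|H_A(r,\beta,\sigma)|.
\end{equation}

Conversely, suppose that $w_\beta\to0$. The series for $\widehat f_r$ shows that $\sup_r|\widehat f_r(y)|$ is bounded and tends to zero as $|y|\to\infty$. By dominated convergence in \eqref{H},
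\begin{equation}\label{good}
H_A\text{ is bounded}\quad\text{and}\quad \lim_{|y|\to\infty}\ \sup_{r,\sigma}|H_A(r,y,\sigma)|=0 .
\end{equation}
Thus $w_\beta\to0$ is equivalent to \eqref{good}, which is a definable condition on $A$. By Lemma~\ref{crit}, this proves the last assertion.

For $A$ satisfying \eqref{good}, let
\[
\eta(A)=\sup\{\eta:\ |y|^\eta H_A\text{ is bounded for }|y|>1\}.
\]
By Lemma~\ref{constr} with $\tau=1/|y|$, this is a positive rational number or $+\infty$. It is also a definable function of $A$, so by (F2) it takes only finitely many values. Choose $\eta>0$ smaller than all of them and apply \eqref{wH}.
\end{proof}

Thus the set of asymptotically $1$-stable tuples has finitely many connected components, although it need not be semialgebraic.

\section{Equivalence with the period problem}

For even $s$, the sum of the $s$-th powers of the impulse response is itself given by a rational integral. This yields the reverse reduction.

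\begin{Prop}\label{upper}
There is an algorithm, using an oracle for the period problem, that takes a rational system and an even integer $s\ge2$ and decides whether $(W_\beta)\in\ell^s$.
\end{Prop}

\begin{proof}
First decide by quantifier elimination whether $\det(I-P(z))\ne0$ on $\mathbb D^m$. If not, the word sums are unbounded and the answer is negative. Otherwise $\rho(P(z))\le1$ on $\T^m$, and Cramer's rule gives
\begin{equation}\label{cramer}
\|(I-P(rz))^{-1}\|\le C(1-r)^{-n}\qquad(z\in\T^m,\ 0\le r<1).
\end{equation}
Fix an entry $F=\sum w_\beta z^\beta$ of $(I-P)^{-1}$. Its coefficients are real, so we must decide whether
\[
\Phi(r)=\sum_\beta w_\beta^s\,r^{s|\beta|}
\]
is bounded as $r\to1$.

\smallskip
\noindent\emph{Step 1: an integral representation.}
Let $N=m(s-1)$. Then $\Phi(r)$ is the mean over $\T^N$ of
\[
F(rz^{(1)})\cdots F(rz^{(s-1)})\,F\big(r/(z^{(1)}\cdots z^{(s-1)})\big),
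\]
where products and quotients of vectors are taken componentwise. Parametrize each circle by $(1+iu)/(1-iu)$ and take real parts. This gives an explicit $R\in\Q(\varepsilon,u)$ with
\[
f(\varepsilon):=\pi^N\Phi(1-\varepsilon)=\int_{\R^N}R(\varepsilon,u)\,du .
\]
By \eqref{cramer}, $\int|R|\,du\le C\varepsilon^{-ns}$. Hence the Mellin transform
\[
M(\zeta)=\int_0^1\varepsilon^{\zeta-1}f(\varepsilon)\,d\varepsilon
\]
is holomorphic for $\operatorname{Re}\zeta>ns$. At a rational point $\zeta>ns$, its derivatives are the absolutely convergent integrals
\begin{equation}\label{moments}
M^{(l)}(\zeta)=\int_0^1\!\!\int_{\R^N}\varepsilon^{\zeta-1}(\log\varepsilon)^lR(\varepsilon,u)\,du\,d\varepsilon .
\end{equation}
These are explicitly given periods. Indeed, substitute $\varepsilon=x^q$, where $q$ is the denominator of $\zeta$, and write $\log x=-\int_x^1dv/v$.

\smallskip
\noindent\emph{Step 2: boundedness in terms of poles.}
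By (F1), $f$ is constructible. Puiseux expansion of its subanalytic constituents gives
\[
f(\varepsilon)=\sum_{\lambda\le0,\ l\ge0}c_{\lambda,l}\,\varepsilon^\lambda(\log\varepsilon)^l+O(\varepsilon^{\lambda_0}),
\]
where the sum is finite, the exponents $\lambda$ are rational, and $\lambda_0>0$. The Mellin transform of $\varepsilon^\lambda(\log\varepsilon)^l$ is $(-1)^ll!\,(\zeta+\lambda)^{-l-1}$. So $M$ extends meromorphically to $\operatorname{Re}\zeta>-\lambda_0$. Moreover, $f$ is bounded if and only if $\zeta M(\zeta)$ has no pole at a rational point $\zeta\ge0$.

\smallskip
\noindent\emph{Step 3: computing the polar parts.}
The function $\Phi$ is the integral of a rational function with a parameter over a cycle that avoids its poles. For such an integral, a nonzero annihilating differential operator with polynomial coefficients over $\Q$ can be computed \cite{La}. Let $J$ be the order of the resulting operator for $f$. Multiply it by $(1-\varepsilon)^J$ and by a suitable power of $\varepsilon$, and write it as
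\[
\sum_{j\ge0}\varepsilon^jb_j\Big(\varepsilon\frac d{d\varepsilon}\Big),
\]
where the $b_j$ are polynomials over $\Q$, finitely many are nonzero, and $b_0\ne0$.

Now take Mellin transforms and integrate by parts. The factor $(1-\varepsilon)^J$ removes the boundary terms at $\varepsilon=1$, where $f$ is analytic. For large $\operatorname{Re}\zeta$ there are none at $\varepsilon=0$. Indeed, $\Phi$ has nonnegative coefficients and polynomial growth in $1/(1-r)$, so Cauchy's estimates give polynomial growth of its derivatives. We obtain
\[
\sum_jb_j(-\zeta-j)\,M(\zeta+j)=0 .
\]
Solving for $M(\zeta)$ and iterating, we compute a finite relation
\begin{equation}\label{shift}
M(\zeta)=\sum_{j>ns}q_j(\zeta)M(\zeta+j),\qquad q_j\in\Q(\zeta).
\end{equation}
The functions $M(\zeta+j)$ on the right are holomorphic near $\operatorname{Re}\zeta\ge0$. Hence we need only examine the finitely many nonnegative rational poles of the $q_j$. At each of them, \eqref{shift} expresses the finitely many polar coefficients of $\zeta M(\zeta)$ as explicit rational linear combinations of the periods \eqref{moments}. The oracle decides whether they all vanish.
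\end{proof}

\begin{theo}\label{equiv}
Consider rational systems of arbitrary dimension and size. For every even $s\ge4$, the problem of deciding whether $(W_\beta)\in\ell^s$ is Turing equivalent to the period problem. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] the period problem is decidable;
\item[(b)] the set of asymptotically $1$-stable rational systems is recursively enumerable.
\end{enumerate}
If these conditions hold, then asymptotic $1$-stability of rational systems is decidable for each fixed pair $(m,n)$.
\end{theo}

\begin{proof}
The first assertion combines Theorem~\ref{hard}(b) and Proposition~\ref{upper}.

\medskip
\noindent$[(a)\Rightarrow(b)]$. By Lemma~\ref{crit} and Theorem~\ref{gap}, a system is asymptotically $1$-stable if and only if $(W_\beta)\in\ell^s$ for some even $s$. Apply Proposition~\ref{upper} for $s=2,4,\ldots$, and stop at the first positive answer. This procedure halts exactly on the asymptotically $1$-stable systems. For fixed $(m,n)$, a single even $s>m/\eta(m,n)$ suffices, which proves the last assertion.

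\medskip
\noindent$[(b)\Rightarrow(a)]$. Reduce an instance to the form \eqref{volumes}, and construct the system of Theorem~\ref{hard}(a) with $p=1$. If the two volumes are equal, this system eventually appears in the enumeration. If they differ, this is eventually detected by inner and outer approximations with dyadic cubes. These approximations can be computed by quantifier elimination, and they converge because the boundary of a semialgebraic set has measure zero. Running both procedures in parallel decides the instance.
\end{proof}

\section{Conclusion}

For bounded boundary data, the generalized Fornasini--Marchesini theorem of \cite{BM} reduces asymptotic stability to an algebraic condition on the pencil $P(z)$. We have shown that no such reduction exists in general for data in $\ell^p$ with $1\le p<2$. For $p=1$ it fails already in dimension four. When the dimension varies, stability expresses every equality between periods. For asymptotic $1$-stability in fixed dimension and size, periods are also the only obstacle to an algorithm.

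Our results have three limitations. First, the constructions need $p<2$, because condition \eqref{Ndelta} needs $s>2$. They say nothing about Lyapunov stability for bounded data or about absolute summability of the impulse response. Second, we do not determine whether asymptotic $1$-stability is semialgebraic in dimensions two and three. Third, the proof of Theorem~\ref{gap} does not compute $\eta(m,n)$. An effective lower bound would allow ``recursively enumerable'' to be replaced by ``decidable'' in Theorem~\ref{equiv}(b).

\begin{thebibliography}{99}

\bibitem{Ar} V. I. Arnold, Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations, \emph{Funct. Anal. Appl.} 4 (1970), 173--180.

\bibitem{Ba} O. Bachelier, T. Cluzeau, R. David, F. J. Silva Alvarez, Na. Yeganefar and Ni. Yeganefar, Structural stability, asymptotic stability and exponential stability for linear multidimensional systems: the good, the bad and the ugly, \emph{Internat. J. Control} 91 (2018), 2714--2725.

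\bibitem{BGZZ} S. Basu, S. Guo, R. Zhang and P. Zorin-Kranich, A stationary set method for estimating oscillatory integrals, arXiv:2103.08844.

\bibitem{BB} P. Belkale and P. Brosnan, Periods and Igusa local zeta functions, \emph{Int. Math. Res. Not.} (2003), no. 49, 2655--2670.

\bibitem{BiMi} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.

\bibitem{Bdry} \emph{Boundary conditions, structural stability, and attractivity of Fornasini--Marchesini systems}, arXiv:2612.09267.

\bibitem{BM} A. Bourget and T. McMillen, Stability of multidimensional linear discrete systems, arXiv:2610.34802.

\bibitem{BMWiener} A. Bourget and T. McMillen, Lyapunov stability of Fornasini--Marchesini systems: Wiener-algebra methods and a complete $2\times2$ classification, arXiv:2612.03115.

\bibitem{BMcomm} A. Bourget and T. McMillen, Stability classification of multidimensional discrete systems with commuting matrices, arXiv:2612.37962.

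\bibitem{CM} R. Cluckers and D. J. Miller, Stability under integration of sums of products of real globally subanalytic functions and their logarithms, \emph{Duke Math. J.} 156 (2011), 311--348.

\bibitem{CMdecay} R. Cluckers and D. J. Miller, Bounding the decay of oscillatory integrals with a constructible amplitude function and a globally subanalytic phase function, \emph{J. Fourier Anal. Appl.} 22 (2016), 215--236.

\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, \emph{Illinois J. Math.} 44 (2000), 884--888.

\bibitem{DM} L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, \emph{Israel J. Math.} 85 (1994), 19--56.

\bibitem{FR} S. Fischler and T. Rivoal, On the values of $G$-functions, \emph{Comment. Math. Helv.} 89 (2014), 313--341.

\bibitem{FM} E. Fornasini and G. Marchesini, Doubly-indexed dynamical systems: state-space models and structural properties, \emph{Math. Systems Theory} 12 (1978), 59--72.

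\bibitem{Go} D. Goodman, Some stability properties of two-dimensional linear shift-invariant digital filters, \emph{IEEE Trans. Circuits Syst.} 24 (1977), 201--208.

\bibitem{KZ} M. Kontsevich and D. Zagier, Periods, in \emph{Mathematics Unlimited: 2001 and Beyond}, Springer, 2001, 771--808.

\bibitem{Ko} V. S. Kozyakin, Algebraic unsolvability of problem of absolute stability of desynchronized systems, \emph{Autom. Remote Control} 51 (1990), 754--759.

\bibitem{La} P. Lairez, Computing periods of rational integrals, \emph{Math. Comp.} 85 (2016), 1719--1752.

\bibitem{PWM} R. Pemantle, M. C. Wilson and S. Melczer, \emph{Analytic Combinatorics in Several Variables}, 2nd ed., Cambridge University Press, 2024.

\bibitem{RS} E. Randles and L. Saloff-Coste, Convolution powers of complex functions on $\Z^d$, \emph{Rev. Mat. Iberoam.} 33 (2017), 1045--1121.

\bibitem{St} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.

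\bibitem{VS} J. Viu-Sos, A semi-canonical reduction for periods of Kontsevich--Zagier, \emph{Int. J. Number Theory} 17 (2021), 147--174.

\end{thebibliography}

\end{document}
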